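# Optimal sample sizes for estimating the best policy value with an adaptive K-armed experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large an adaptive $K$-armed experiment must be in order to estimate the value of the best treatment policy on $L$ sub-groups. This is the optimal value estimation problem for tabular contextual bandits. For all $K\ge2$, $L\ge1$ and $n\ge1$, the minimax error with $n$ units is
$$\min\Big\{1,\sqrt{KL/(n\log(eL))}\Big\}$$
up to universal constants. Learning an $\epsilon$-optimal policy takes order $KL/\epsilon^2$ units. Estimating the optimal value is therefore cheaper by a factor of order exactly $\log(eL)$, whatever the number of arms. The upper bound comes from a design that estimates the best mean in each sub-group with large variance but small bias. The lower bound holds against every adaptive design.

## 1 Introduction

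| Target | Scope | Order of the sample size | Source |
|---|---|---|---|
| Best mean in a random sub-group | equal cell sizes | $KL\log K/\epsilon^2$ suffices | Ruiz (2024) |
| $\epsilon$-optimal policy | all $K,L$ | $KL/\epsilon^2$ | standard (Proposition 3) |
| Optimal value | $L=1$ | $K/\epsilon^2$ | Even-Dar et al. (2006); Lee et al. (2023) |
| Optimal value | $K=2$, $\epsilon$ not too small | $L/(\epsilon^2\log L)$ | Valiant and Valiant (2011); Jiao et al. (2018) |
| **Optimal value** | **all $K,L$** | $KL/(\epsilon^2\log(eL))$ | **Propositions 1 and 2** |

*Table 1: Sample sizes for a margin of error $\epsilon$ at a fixed confidence level.*

Before paying to learn a personalized treatment policy, an experimenter may want to know how good the best policy is. Kong et al. (2020) and Lee et al. (2023) ask whether this value can be estimated with fewer units than it takes to learn the policy. They give positive answers for linear contextual bandits. The first paper needs Gaussian contexts. The second needs known context moments, and its general bound is exponential in $1/\epsilon$.

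We consider the basic unstructured case, with $L$ sub-groups of unknown probabilities and no relation between their means. With one sub-group there is no saving (Lee et al., 2023). With two arms, the problem amounts to estimating an $\ell_1$ distance, and a factor $\log L$ can be saved (Valiant and Valiant, 2011; Jiao et al., 2018). Building on Cai and Low (2011), Koch et al. (2026) find a related separation for a binary treatment with weak Gaussian signals. For general $K$, the best published bounds that we know of are
$$\Omega\big((K+L/\log L)/\epsilon^2\big)\qquad\text{and}\qquad O(KL/\epsilon^2).$$
We improve both and close the gap.

Our setting is adapted from Ruiz (2024). There, once we condition on which units fall in each sub-group, the sub-groups are independent problems. A guarantee for a new random individual averages over them, so it pays for $K$ simultaneous inferences rather than $KL$. A similar averaging appears in our problem. The optimal value is itself an average over sub-groups, so the estimate in each sub-group need only be accurate *in expectation*, and its variance may grow like a power of $L$. We find the exact amount by which this freedom lowers the cost of inference about the best of $K$ arms.

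The rest of this section sets up the model. Section 2 states the results and explains how they are obtained. Section 3 discusses limitations. All proofs are in Appendix B.

### 1.1 Partition model for an adaptive experiment

The feature space is divided into sub-groups $l=1,\dots,L$, which we call leaves. The partition may have been learned on separate data, in which case we condition on it.

Units $i=1,\dots,n$ arrive one at a time. We see the leaf $X_i$, choose an arm $W_i\in\{1,\dots,K\}$, and observe the outcome $Y_i$. A *design* chooses $W_i$ from $X_i$, the past data and a random seed. We call each assignment a *pull*. Let $\pi_l$ be the probability of leaf $l$, and let $\mu(l,w)$ be the mean outcome of arm $w$ in that leaf.

#### 1.1.1 The inference target

We wish to estimate the mean outcome of a new individual who receives the best arm for their leaf:
$$V=\sum_{l=1}^L\pi_l\max_w\mu(l,w).$$
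Throughout, $K\ge2$, and we write
$$D=\log(eL),\qquad \epsilon_n=\min\Big\{1,\sqrt{\frac{KL}{nD}}\Big\}.$$
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

## 2 Main result

The central lemma concerns a single leaf. Let its arm means be $\theta\in[0,1]^K$, and let $\theta^*=\max_w\theta_w$.

**Lemma 1 (Trading pulls for variance).** *Suppose outcomes lie in $[0,1]$. For every $\delta\in(0,1]$ and $b\ge1$, there is an adaptive procedure that makes at most*
$$C\Big(\frac{K}{\delta^2b}+\frac{\sqrt K}{\delta}\Big)$$
*pulls and returns $\hat\theta$ such that, for every $\theta$,*
$$|\mathbb E\hat\theta-\theta^*|\le C\delta,\qquad \mathbb E(\hat\theta-\theta^*)^2\le\delta^2e^{Cb}.$$

An estimate that is within $\delta$ of $\theta^*$ with good probability needs order $K/\delta^2$ pulls. Lemma 1 divides this cost by $b$ and keeps the bias at order $\delta$. The price is a variance factor $e^{Cb}$, which depends on neither $K$ nor $\delta$. Averaging over leaves will let us take $b$ of order $\log L$.

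### 2.1 Conditions on the experiment

**Assumption 1 (Independent arrivals).** The leaves $X_1,\dots,X_n$ are independent draws from an unknown distribution $\pi$.

**Assumption 2 (Bounded outcomes).** Given the past and $(X_i,W_i)=(l,w)$, the outcome $Y_i$ is drawn from a fixed unknown distribution on $[0,1]$ with mean $\mu(l,w)$.

An *instance* is a choice of $\pi$ and of the outcome distributions. We impose no minimum leaf probability and no gap between arms.

### 2.2 The main result

**Proposition 1 (Main Result: Sufficient Sample Size).** *For all $K,L,n$, there are a design and an estimator $\hat V$ such that, on every instance satisfying Assumptions 1 and 2,*
$$\mathbb E(\hat V-V)^2\le C\epsilon_n^2.$$

**Proposition 2 (Main Result: Necessary Sample Size).** *For all $K,L,n$, every design and every estimator $\hat V$, there is an instance with binary outcomes on which*
$$\mathbb P\big(|\hat V-V|\ge c\,\epsilon_n\big)\ge 2/5.$$

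Let $n^*$ be the smallest sample size at which $\mathbb P(|\hat V-V|<\epsilon)\ge1-\alpha$ can be guaranteed. For $\alpha\le1/3$ and $\epsilon$ below a universal constant, the two propositions give
$$c\,\frac{KL}{\epsilon^2\log(eL)}\ \le\ n^*\ \le\ C\log(1/\alpha)\,\frac{KL}{\epsilon^2\log(eL)}.\tag{1}$$
For the upper bound, take the median of $O(\log(1/\alpha))$ independent repetitions.

#### 2.2.1 Comparing with policy learning and with uniform assignment

Appendix A records two benchmarks. By Proposition 3, learning an $\epsilon$-optimal policy takes order $KL/\epsilon^2$ units. Thus the saving from estimating only the value is of order $\log(eL)$ for every $K$, even when $K$ is far larger than $L$.

The choice of design is essential to this conclusion. By Proposition 4, when $K\ge L^2$ is large and arms are assigned uniformly at random, any estimator needs order $KL\log K/\epsilon^2$ units.

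### 2.3 How the bounds are obtained

**The design.** Deciding whether $\theta^*$ exceeds a threshold is an OR of $K$ noisy comparisons. A recursion from the quantum search algorithm of Høyer et al. (2003) gives a polynomial of degree $O(\sqrt G)$ that computes the OR of $G$ noisy inputs (see also Buhrman et al., 2007). We draw one of its monomials at random, pull only the arms that it involves, and reweight.

For example, suppose that $b\le\sqrt K$ and the arms are split into $b^2$ groups. A monomial then involves $O(b)$ groups, which is an $O(1/b)$ fraction of the arms. Signed extrapolation from a small fraction of the data also underlies lossy population recovery (Moitra and Saks, 2013) and support size estimation (Wu and Yang, 2019).

A noisy binary search, in the spirit of Feige et al. (1994), turns these tests into Lemma 1. We do not know how many units a leaf will receive, so we run Lemma 1 at successively finer accuracies. The results are combined in a reweighted telescoping sum, as in Rhee and Glynn (2015).

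**The lower bound.** We use two priors with matching moments (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019), supported on nodes adapted from Špalek (2008). The difficulty is that an adaptive design can concentrate on whichever arms look informative. We handle it with a one-parameter prior whose likelihood, at complex values of the parameter, is dominated by a true likelihood for *every* outcome sequence (Lemma 6). A bound of this pathwise kind holds under any design.

### 2.4 Planning under a fixed budget

Inverting (1) at a fixed confidence level gives the following, provided that the quantities involved exceed a universal constant.

- The largest feasible number of arms is of order $n\epsilon^2\log(eL)/L$.
- With $t=n\epsilon^2/K$, the largest feasible number of leaves is of order $t\log t$. Policy learning allows only order $t$.

## 3 Discussion and Limitations

Propositions 1 and 2 determine the joint dependence on $K$, $L$ and $n$, with no restriction on their relative sizes. We do not claim that the factor $\log(1/\alpha)$ in (1) is sharp. The constants in our proofs are large and we report no simulations, so the design is not yet a practical recommendation.

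The design needs each outcome before the next unit in the same leaf is assigned. How much of the saving survives with a few batches is open. The lower bound uses the fact that $\pi$ is unknown, and we do not determine the rate when $\pi$ is known. Finally, $V$ is the value of the best policy that is constant on leaves. A finer partition may have a higher value.

## A Extended Results

These two benchmarks follow from standard arguments. They are included for comparison and are not used to prove the main result.

**Proposition 3 (Policy Learning).** *Under Assumptions 1 and 2, the minimax value of $V-\mathbb E\sum_l\pi_l\mu(l,\hat w(l))$, over designs and learned policies $\hat w$, is of order $\min\{1,\sqrt{KL/n}\}$.*

**Proposition 4 (Uniform Assignment).** *Suppose that $K\ge\max\{L^2,C\}$ and that arms are assigned independently and uniformly. Then every estimator of $V$ has, on some instance, error at least $c\min\{1,\sqrt{KL\log K/n}\}$ with probability at least $2/5$.*

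## B Proofs

For the upper bounds, we replace each outcome $Y$ by a Bernoulli$(Y)$ draw. This preserves all means.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $P$ is univariate of degree $d$ and $|P|\le1$ on $[0,1]$, then
$$\|P\|\le e^{Cd}.\tag{2}$$
Indeed, its coefficients in the shifted Chebyshev basis are at most $2$ in absolute value, and the $j$th basis polynomial has norm at most $6^j$.

Let $\mathrm{Maj}_j(t)=\mathbb P(\mathrm{Bin}(2j+1,t)\ge j+1)$. This polynomial is nondecreasing on $[0,1]$ and satisfies $\mathrm{Maj}_j(1-t)=1-\mathrm{Maj}_j(t)$. A union bound gives
$$\mathrm{Maj}_j(t)\le4^jt^{j+1}\le 5^{-j}/20\qquad\text{for }0\le t\le1/20.\tag{3}$$

We use two definitions for functions of $\theta\in[0,1]^K$.

- A function $f$ is **$(m,B)$-estimable** if some randomized adaptive procedure with at most $m$ pulls returns a number in $[-B,B]$ whose mean is $f(\theta)$ for every $\theta$.
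- A **$(\tau,\Delta)$-test** for a set of arms $S$ is a function $T$ with values in $[0,1]$ such that $T\le1/20$ when $\max_{w\in S}\theta_w\le\tau$, and $T\ge19/20$ when $\max_{w\in S}\theta_w\ge\tau+\Delta$. By default, $S$ is the set of all arms.

Lemmas 2–7 are stated and proved in Section B.5.

### B.1 Proof of Lemma 1

**A noisy search.** Fix $\eta>0$ and an integer $I\ge0$, and put $\Delta_i=\eta(3/2)^i$. Start with an interval of length $3\Delta_I$. For $i=I,\dots,0$, let the current interval be $[x,x+3\Delta_i]$. Make $2i+1$ independent tosses of a coin whose heads probability is an $(x+\Delta_i,\Delta_i)$-test. Keep $[x+\Delta_i,x+3\Delta_i]$ if most tosses are heads, and $[x,x+2\Delta_i]$ otherwise. At the end, output the left endpoint.

The output always lies in the starting interval. If $\theta^*$ is in the current interval at step $i$, then by (3) it is discarded with probability at most $5^{-i}$. In that case the final error is at most $3\Delta_i$. So whenever the starting interval contains $\theta^*$, the mean squared error is at most
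$$4\eta^2+\sum_{i\ge0}9\Delta_i^2\,5^{-i}\le C\eta^2.\tag{4}$$

**The pilot.** Run the search with $\eta=\delta\sqrt b$, starting from an interval that contains $[0,1]$. Use the procedures of Lemma 4(a) as the coins. This takes at most
$$\sum_i(2i+1)\,CK/\Delta_i^2\le CK/(\delta^2b)$$
pulls. Its output $\tilde\theta$ satisfies $\mathbb E(\tilde\theta-\theta^*)^2\le C\delta^2b$.

**The correction.** Condition on $\tilde\theta$. Consider a second search with $\eta=\delta$, where $I\ge0$ is the least integer with $(3/2)^I\ge b$. Center its starting interval at $\tilde\theta$. The half-length $h$ of that interval lies between $\delta b$ and $3\delta b$. At step $i$, use the tests of Lemma 4(b) with parameter
$$b_i=\max\{1,b(2/3)^i\}\le\tfrac32\,b(2/3)^i.$$

We do not run this search. We only estimate its expected output, which we write as $\tilde\theta+F(\theta)$.

The function $F$ is a sum of $2^{I+1}$ terms, one for each sequence of decisions. Each term is a constant in $[-h,h]$ times a product over $i$ of a factor $\mathrm{Maj}_i(T)$ or $1-\mathrm{Maj}_i(T)$, where $T$ is the test used at step $i$. By (2) and Lemmas 2 and 4(b), each term is estimable with at most
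$$\sum_{i=0}^I(2i+1)\,C\Big(\frac K{\Delta_i^2b_i}+\frac{\sqrt K}{\Delta_i}\Big)\le C\Big(\frac K{\delta^2b}+\frac{\sqrt K}\delta\Big)$$
pulls, and with bound $h\exp\big(C\sum_i(2i+1)b_i\big)\le\delta e^{Cb}$.

Choose one term uniformly at random, estimate it with fresh pulls, and multiply by $2^{I+1}\le e^{Cb}$. This gives $\hat F$ with $|\hat F|\le\delta e^{Cb}$ and $\mathbb E[\hat F\mid\tilde\theta]=F(\theta)$. Return $\hat\theta=\tilde\theta+\hat F$.

**The error.** The second moment bound follows from the bounds on $\tilde\theta$ and $\hat F$. For the bias, if $|\tilde\theta-\theta^*|\le h$, then (4) gives $|\tilde\theta+F(\theta)-\theta^*|\le C\delta$. Otherwise, since $|F|\le h$,
$$|\tilde\theta+F(\theta)-\theta^*|\le2|\tilde\theta-\theta^*|\le2(\tilde\theta-\theta^*)^2/h.$$
Taking expectations bounds the bias by $C\delta+C\delta^2b/h\le C\delta$. ∎

### B.2 Proof of Proposition 1

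Draw $n'\sim\mathrm{Poisson}(n/2)$ and use the first $n'$ units. We clip the final estimate to $[0,1]$, and return $0$ if $n'>n$. That event has probability at most $2/n\le CKL/(nD)$. It is therefore enough to bound the mean squared error of the unclipped estimator by $CKL/(nD)$, on an unlimited stream of units. The leaf counts $N_l$ are then independent Poisson variables with means $u_l=n\pi_l/2$.

**The design in one leaf.** Fix $b\ge1$, and drop the index $l$. Run the procedures of Lemma 1 with $\delta=2^{-i}$, for $i=0,1,2,\dots$, one after another. Pad each to a fixed positive length. Let $\hat\theta_i$ be the $i$th output, and let $\hat\theta_{-1}=0$. By imagining infinitely many pulls, we may take all the $\hat\theta_i$ to be defined and independent of $N$.

Let $d_i$ be the total number of pulls needed to finish procedure $i$. Then $d_i\le C(K4^i/b+\sqrt K2^i)$. Considering separately $\sqrt K2^i\ge b$ and $\sqrt K2^i<b$ gives
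$$\min\{d_i,\ d_i^2/b\}\le CK4^i/b.\tag{5}$$

Let $\gamma_i$ and $q_i$ be the functions of Lemma 5 for $d=d_i$. Define $Z=0$ if $N=0$, and otherwise
$$Z=N\sum_{i\ge0}\gamma_i(N-1)\,(\hat\theta_i-\hat\theta_{i-1}).$$
A term is nonzero only if $d_i\le N-1$, so $Z$ can be computed from the data.

By Lemma 1, the increment $\hat\theta_i-\hat\theta_{i-1}$ has mean at most $C2^{-i}$ in absolute value, and $L^2$ norm at most $2^{-i}e^{Cb}$. The increments sum to $\theta^*$ in $L^2$. Hence
$$Z-N\theta^*=\sum_{i\ge0}N\big(\gamma_i(N-1)-1\big)(\hat\theta_i-\hat\theta_{i-1}).\tag{6}$$

**Bias.** The $\gamma_i$ are uniformly bounded, so we may take expectations term by term. We use the Poisson identity $\mathbb E[Ng(N-1)]=u\,\mathbb Eg(N)$, Lemma 5 and (5):
$$|\mathbb EZ-u\theta^*|\le C\sum_{i\ge0}2^{-i}\,u\,(1-q_i(u))\le C\sum_{i\ge0}\min\Big\{u2^{-i},\frac{K2^i}b\Big\}\le C\sqrt{\frac{uK}b}.$$

**Variance.** Condition on $N\ge1$. The $L^2$ norm of (6) is at most
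$$e^{Cb}\sum_i2^{-i}N\,|\gamma_i(N-1)-1|.$$

- If $d_i\le b$, Lemma 5 gives $N|\gamma_i(N-1)-1|\le e^{Cb}Ne^{-(N-1)/(2b)}\le e^{Cb}$, after enlarging $C$.
- If $d_i>b$, the term vanishes unless $d_i\ge N$. In that case (5) gives $2^{-i}\le C\sqrt{K/N}$. These terms sum to at most $C\sqrt{KN}$.

Thus $\mathbb E(Z-N\theta^*)^2\le e^{Cb}Ku$. Since $\mathrm{Var}(N\theta^*)\le u$, we get $\mathrm{Var}(Z)\le e^{Cb}Ku$.

**Averaging over leaves.** Put $\hat V=(2/n)\sum_lZ_l$. The $Z_l$ are independent, and $\sum_l\sqrt{\pi_l}\le\sqrt L$. So there is a universal $C_1$ with
$$\mathbb E(\hat V-V)^2\le C\,\frac{KL}{nb}+e^{C_1b}\,\frac Kn.$$
Take $b=\max\{1,(\log L)/(2C_1)\}$. Then $b\ge cD$ and $e^{C_1b}\le C\sqrt L\le CL/D$. Both terms are at most $CKL/(nD)$. ∎

### B.3 Proof of Proposition 2

Let $L_0$ be a large universal constant.

Suppose first that $L<L_0$. Put all the probability on one leaf, and let every arm be Bernoulli$(1/2)$. Some arm is pulled at most $n/K$ times in expectation. Raise its mean by $\epsilon=c\min\{1,\sqrt{K/n}\}$. The Kullback–Leibler divergence from the first experiment to the second is at most $C\epsilon^2n/K$. For small $c$, their total variation distance is at most $1/5$. Their values differ by $\epsilon$, which proves the claim in this case.

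Now let $L\ge L_0$. We may assume that $n\ge KL/D$. A design can ignore units, so the bound at $n=\lceil KL/D\rceil$ covers all smaller $n$.

**Parameters.** Let $C_0\ge1$ be the constant of Lemma 7, and set
$$\Gamma=(100C_0)^2,\qquad k=\lceil30D\rceil,\qquad \bar x=\Gamma k^2,\qquad m=\frac{2n}L,\qquad J=K-1,$$
$$\zeta=\frac D{\bar xm},\qquad r=\frac{\bar xm}{J(m+D)},\qquad \delta^2=\frac{c_0J}{mD}.$$
Since $m\ge2K/D$, we have $\zeta\le1/\Gamma$ and $\delta^2\le c_0$. Also $\delta^2r\le31^2\,\Gamma c_0D/(m+D)$. Choose the universal constant $c_0\le1/4$ small enough that
$$\lambda:=10^3\delta^2r\le\frac D{24(m+D)}.\tag{7}$$
Note that $\delta\ge c\,\epsilon_n$.

**Two priors.** Take $\sigma$ from Lemma 7. Its positive and negative parts have the same mass, which lies between $1$ and $1+C_0/\Gamma\le2$. Normalize them to probability measures $\Pi_+$ and $\Pi_-$. These have the same moments up to order $k$. Their common mean is at most $C_0$, as one sees from $\Pi_-$.

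Under hypothesis $\pm$, each leaf independently draws $x\sim\Pi_\pm$ and sets
$$U=\frac{Dx}{\bar x}\in[0,D],\qquad u=m+U=m(1+\zeta x),\qquad p(U)=\frac{U(m+D)}{D(m+U)}\in[0,1].$$
Its arms are Bernoulli with means $(1+\xi_w)/2$. Here $\xi_K=0$, and $\xi_1,\dots,\xi_J$ are independent draws from the law $\nu_{p(U)}$ of Lemma 6. The leaf probabilities are $\pi_l=u_l/\sum_{l'}u_{l'}$.

**The values are separated.** In one leaf, write $\xi^*=\max_w\xi_w\ge0$ and $S=\sum_w\xi_w^2/\delta^2$. Given $x$, the variable $S$ is binomial with mean
$$Jr\,p(U)=\frac{x}{1+\zeta x}.$$
Define $B=1+\zeta x$, $A=B\xi^*/\delta$ and $g(x)=\mathbb E[A\mid x]$. We have three bounds.

- $g(0)=0$.
- $g(1)\ge\frac12\mathbb P(S\ge1\mid x=1)\ge\frac12(1-e^{-1/2})>0.19$.
- Since $\xi^*\le\delta\sqrt S$, we have $g(x)\le\sqrt{x(1+\zeta x)}$. For $x\ge\Gamma$, this is at most $2x/\sqrt\Gamma$.

By Lemma 7, $\int g\,d\sigma\ge0.19-2C_0/\sqrt\Gamma=0.17$. Hence $\mathbb E_+A-\mathbb E_-A\ge0.08$. Moreover $\mathbb E_+B=\mathbb E_-B\in[1,2]$ and $\mathbb E_\pm A\le1+C_0$.

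The optimal value is
$$V=\frac12+\frac\delta2\cdot\frac{\sum_lA_l}{\sum_lB_l}.$$
Both $\mathbb E_\pm A^2$ and $\mathbb E_\pm B^2$ are at most $(1+\bar x)^2\le CD^4$. For $L_0$ large, Chebyshev's inequality puts the ratio within $0.01$ of $\mathbb E_\pm A/\mathbb E_\pm B$ with probability at least $0.99$. So there are numbers $v_\pm$ with
$$v_+-v_-\ge\delta/50,\qquad \mathbb P_\pm\big(|V-v_\pm|\le\delta/200\big)\ge0.99.\tag{8}$$

**The hypotheses cannot be told apart.** Let units arrive in leaf $l$ as a Poisson process of rate $u_l$ on the time interval $[0,1]$. Fix any design and any decision rule that outputs $+$ or $-$. We change the prior from $\Pi_-$ to $\Pi_+$ in one leaf at a time.

For the leaf being changed, condition on the following:

- the parameters, arrival times and outcome sequences of all other leaves;
- the experimenter's random seed;
- an infinite sequence of independent uniform times, whose first $N$ terms are the arrival times in this leaf.

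For each $N$, the rule is now a deterministic decision tree of depth at most $N$ on the arms of this leaf. By Lemma 6, it outputs $+$ with probability $Q_N(p(U))$. Here $Q_N$ is a polynomial of degree at most $N$, and $|Q_N(p)|\le e^{\lambda N}$ for complex $|p|\le14$. Averaging over $N$ gives
$$Q(U)=\sum_{N\ge0}e^{-m-U}\frac{(m+U)^N}{N!}\,Q_N(p(U)).$$
Each term is an entire function of $U$, because $(m+U)^N$ cancels the poles.

Let $R=3D$ if $m\ge6D$, and $R=12D$ otherwise. On the circle $|U|=R$, we have $|m+U|\ge m/2$ in the first case and $|m+U|\ge6D$ in the second. In both cases $|p(U)|\le14$. The series therefore converges uniformly on the circle, and by (7),
$$|Q(U)|\le\exp\big(2R+(m+R)(e^\lambda-1)\big)\le e^{25D}.$$
By the maximum principle, it converges uniformly on the whole disc. Cauchy's estimate bounds the $j$th Taylor coefficient of $Q$ by $e^{25D}(3D)^{-j}$. So on $[0,D]$, the function $Q$ is within $e^{25D}3^{-k}\le e^{-5D}$ of a polynomial of degree $k$.

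The moments of $U$ match up to order $k$, so changing one leaf changes the probability of output $+$ by at most $2e^{-5D}$. Changing all leaves changes it by at most $2Le^{-5D}\le0.01$. The two error probabilities of any rule therefore sum to at least $0.99$.

**Conclusion.** The total arrival rate is at least $2n$. Fewer than $n$ units arrive with probability at most $2/n\le0.01$. Given the instance and the total count, the successive leaves are independent draws from $\pi$.

Run the given design and estimator on the first $n$ arrivals, and output $+$ if $\hat V>(v_++v_-)/2$. Output $-$ if there are too few arrivals. Let $q$ be the supremum over binary instances of $\mathbb P(|\hat V-V|\ge\delta/200)$. By (8), each error probability is at most $q+0.02$. Hence $2(q+0.02)\ge0.99$, and $q>2/5$. ∎

### B.4 Proof of Propositions 3 and 4

**Proposition 3.** In each leaf, run a bandit algorithm whose expected regret after any $t$ pulls is at most $C\sqrt{Kt}$ (Degenne and Perchet, 2016). Return the policy in force at a uniformly random time. Its expected suboptimality is at most $(C/n)\sum_l\sqrt{Kn\pi_l}\le C\sqrt{KL/n}$.

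For the lower bound we follow Auer et al. (2002). Take $\pi$ uniform and all arms Bernoulli$(1/2)$. Independently in each leaf, raise one uniformly chosen arm by $\epsilon\le1/4$. Fix a leaf, and compare with the experiment in which it has no raised arm. By Pinsker's and Jensen's inequalities, its raised arm is selected with probability at most $1/K+C\epsilon\sqrt{n/(KL)}$. For $\epsilon=c\min\{1,\sqrt{KL/n}\}$ this is at most $3/4$, so the expected suboptimality is at least $\epsilon/4$. ∎

**Proposition 4.** We may assume that $n\ge KL$. Give the estimator a Poisson$(2n)$ number of units, which is at least $n$ with probability at least $1-2/n$. Take $\pi$ uniform. Compare the instance with all arms Bernoulli$(1/2)$ to the mixture that raises one random arm per leaf by $\xi/2$, where $\xi^2=\min\{1,KL\log K/(8n)\}$. Cell counts are independent Poisson variables with mean $t=2n/(KL)$, so
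$$1+\chi^2=\Big(1+\frac{e^{t\xi^2}-1}K\Big)^L\le\exp(LK^{-3/4})\le\exp(K^{-1/4}).$$
For large $K$ the total variation distance is below $0.1$, while the values differ by $\xi/2$. ∎

### B.5 Additional Lemmas

**Lemma 2 (Polynomials of estimable functions).** *If $f$ is $(m,B)$-estimable and $f'$ is $(m',B')$-estimable, then $ff'$ is $(m+m',BB')$-estimable. If $f_1,\dots,f_G$ are $(m,B)$-estimable with $B\ge1$, and $P$ has total degree $d$, then $P(f_1,\dots,f_G)$ is $(dm,\|P\|B^d)$-estimable.*

*Proof.* For a product, multiply the outputs of independent runs. For $P$, draw a monomial with probability proportional to the absolute value of its coefficient. Estimate it as a product, then multiply by $\|P\|$ and by the sign of the coefficient. ∎

The next lemma is a polynomial form of the recursion of Høyer et al. (2003). We include a proof because we need to control the coefficients.

**Lemma 3 (A noise-tolerant OR).** *For every integer $G\ge1$, there is a polynomial $P:[0,1]^G\to[0,1]$ with $\deg P\le C\sqrt G$ and $\|P\|\le e^{C\sqrt G}$ such that $P(t)\le1/20$ if $\max_gt_g\le1/20$, and $P(t)\ge19/20$ if $\max_gt_g\ge19/20$.*

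*Proof.* Let $R\ge0$ be the least integer with $9^R\ge G$. Starting from $v_0=1$, define
$$y_k=\frac1G\sum_{g=1}^G\prod_{i=0}^k\mathrm{Maj}_{2i+3}(t_g),\qquad a_k=v_ky_k,\qquad v_{k+1}=v_k(3-4a_k)^2,$$
and put $P=1-\prod_{k=0}^R(1-a_k)^{20}$.

*Range.* We have $1\ge y_0\ge y_1\ge\dots\ge0$. If $a_k=\sin^2\phi$, then
$$0\le a_{k+1}\le a_k(3-4a_k)^2=\sin^23\phi\le1.$$
By induction, $a_k\in[0,1]$ and $v_k\le9^k$. In particular $P\in[0,1]$.

*All inputs small.* By (3), $y_k\le25^{-k}/2500$. Hence $P\le20\sum_k(9/25)^k/2500<1/20$.

*One input large.* By (3), $y_R\ge0.99/G$. Suppose that $\sum_{k\le R}a_k<1/4$. Then
$$v_R=9^R\prod_{k<R}(1-4a_k/3)^2\ge G\Big(1-\frac83\sum_{k<R}a_k\Big)\ge\frac G3.$$
This gives $a_R\ge0.33$, a contradiction. So $\sum_ka_k\ge1/4$, and $P\ge1-e^{-5}>19/20$.

*Size.* Let $\kappa(Q)=\deg Q+\log\max\{1,\|Q\|\}$, which is subadditive under products. By (2), $\kappa(y_k)\le C(k+1)^2$. Therefore $\kappa(v_{k+1})\le3\kappa(v_k)+C(k+1)^2$. It follows that $\kappa(v_k)\le C3^k$ and $\kappa(P)\le C3^R\le C\sqrt G$. ∎

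**Lemma 4 (Threshold tests).** *Let $\tau\in\mathbb R$ and $\Delta>0$.*

*(a) For every nonempty set of arms $S$, some procedure with at most $C|S|/\Delta^2$ pulls returns a bit whose mean is a $(\tau,\Delta)$-test for $S$.*

*(b) For every $b\ge1$, there is a $(\tau,\Delta)$-test that is $\big(CK/(\Delta^2b)+C\sqrt K/\Delta,\ e^{Cb}\big)$-estimable.*

*Proof.* If $\tau<0$, the constant $1$ is a test. If $\tau+\Delta>1$, the constant $0$ is a test. So assume that $0\le\tau\le1-\Delta$.

(a) Median elimination uses at most $C|S|/\Delta^2$ pulls and returns an arm within $\Delta/4$ of the best in $S$ with probability at least $39/40$ (Even-Dar et al., 2006). With $C/\Delta^2$ more pulls, we estimate that arm's mean to within $\Delta/4$ with probability at least $39/40$. Return $1$ if the estimate is at least $\tau+\Delta/2$.

(b) Replacing $b$ by $\min\{b,\sqrt K/\Delta\}$, it is enough to use $CK/(\Delta^2b)$ pulls when $b\le\sqrt K/\Delta$.

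*Case $b\le\sqrt K$.* Split the arms into $G=\lfloor b^2\rfloor$ groups of size at most $4K/b^2$. By (a), each group has a test that is $(CK/(b^2\Delta^2),1)$-estimable. Substitute these tests into the polynomial of Lemma 3, and apply Lemma 2.

*Case $b>\sqrt K$.* Let $\beta=b/\sqrt K\in(1,1/\Delta]$ and $j=\lfloor(\beta\Delta)^{-2}\rfloor\ge1$. One pull of arm $w$ suffices to toss a coin with heads probability $(\theta_w+1-\tau)/2$. So
$$s_w=\mathrm{Maj}_j\big((\theta_w+1-\tau)/2\big)$$
is $(2j+1,1)$-estimable. If $\theta_w\le\tau$, then $s_w\le1/2$. For $t\in[\frac12,\frac12+\frac\Delta4]$,
$$\mathrm{Maj}_j'(t)=(2j+1)\binom{2j}j\big(t(1-t)\big)^j\ge\sqrt j\,(1-\Delta^2/4)^j\ge\tfrac34\sqrt j.$$
Hence $s_w\ge\frac12+\frac1{8\beta}$ whenever $\theta_w\ge\tau+\Delta$.

Consider the function that equals $1/40$ up to $\frac12$, equals $39/40$ from $\frac12+\frac1{8\beta}$ on, and is linear in between. It is $8\beta$-Lipschitz. By Jackson's theorem, it is within $1/40$ on $[0,1]$ of a polynomial $Q$ of degree at most $C\beta$.

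Then $Q(s_w)$ is a test for arm $w$. By (2) and Lemma 2, it is $(C/(\beta\Delta^2),e^{C\beta})$-estimable. Substitute these $K$ tests into the polynomial of Lemma 3. By Lemma 2, the resulting test needs $C\sqrt K/(\beta\Delta^2)=CK/(b\Delta^2)$ pulls and has bound $e^{C\sqrt K\beta}=e^{Cb}$. ∎

**Lemma 5 (Reweighting for a random leaf size).** *Let $b\ge1$, and let $d\ge1$ be an integer. There is a function $\gamma$ on the nonnegative integers, with $\gamma(N)=0$ for $N<d$, such that $q(u)=\mathbb E\gamma(\mathrm{Poisson}(u))$ satisfies*
$$0\le u\,(1-q(u))\le C\min\{u,\ d,\ d^2/b\}\qquad\text{for all }u\ge0.$$
*If $d>b$, then $\gamma(N)=\mathbf 1\{N\ge d\}$. If $d\le b$, then $|\gamma(N)-1|\le e^{Cb}e^{-N/(2b)}$.*

*Proof.* Suppose that $d>b$. Then $u\,\mathbb P(N<d)$ is at most $2d$ when $u\le2d$. When $u>2d$, it is at most $4$ by Chebyshev's inequality. It is also at most $u$, and $d\le d^2/b$.

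Suppose that $d\le b$, and let $j=\lfloor b/d\rfloor\ge b/(2d)$. For $z=\sin^2\phi$, define
$$\psi(z)=(1-z)\,\frac{\sin^2j\phi}{j^2\sin^2\phi}.$$
This is a polynomial of degree $j$ in $z$, with $\psi(0)=1$ and $\psi(1)=0$. On $[0,1]$ it satisfies $0\le\psi\le\min\{1,(1-z)/(j^2z)\}$.

Let $A(z)=\mathrm{Maj}_{d-1}(1-\psi(z))$. This polynomial has degree at most $2b$, is divisible by $z^d$, maps $[0,1]$ into $[0,1]$, and has $A(1)=1$. Markov's inequality gives $1-A=\mathrm{Maj}_{d-1}(\psi)\le2\psi$.

Write $A(z)=1+\sum_{1\le t\le2b}c_t(1-z)^t$. By (2), $\sum_t|c_t|\le e^{Cb}$. With the convention $0^0=1$, set
$$\gamma(N)=1+\sum_tc_t\Big(1-\frac t{2b}\Big)^N.$$
The bound on $|\gamma-1|$ follows, and $q(u)=A(1-e^{-u/(2b)})\in[0,1]$. Thus $e^uq(u)=\sum_N\gamma(N)u^N/N!$ vanishes to order at least $d$ at $0$. This shows that $\gamma(N)=0$ for $N<d$. Finally,
$$u(1-q(u))\le\frac{2u}{j^2(e^{u/(2b)}-1)}\le\frac{4b}{j^2}\le\frac{16d^2}b\le16d.\qquad∎$$

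**Lemma 6 (A prior that limits adaptive designs).** *Let $r>0$ and $\delta\in(0,1/2]$ satisfy $\lambda:=10^3\delta^2r\le1$, and put $M=\lceil r\rceil$. For $p\in[0,1]$, let $\nu_p$ be the law of*
$$\xi=\pm\,\delta\sqrt{\mathrm{Bin}(M,\ rp/M)},$$
*with an independent fair sign. Suppose the arms are Bernoulli with means $(1+\xi_w)/2$, where $\xi_K=0$ and the other $\xi_w$ are independent draws from $\nu_p$.*

*Then the acceptance probability of any decision tree with at most $N$ pulls is a polynomial $Q_N(p)$ of degree at most $N/2$. Moreover, $|Q_N(p)|\le e^{\lambda N}$ for all complex $p$ with $|p|\le14$.*

*Proof.* Since $\delta^2M\le\delta^2r+\delta^2<1$, the arm means lie in $[0,1]$. Code outcomes as $\pm1$. A string $h$ of $s$ outcomes from one arm has probability $2^{-s}\Lambda_\xi(h)$, where $\Lambda_\xi(h)=\prod_i(1+\xi h_i)$. The even part of $\Lambda_\xi(h)$ is
$$E_\xi(h)=(1-\xi^2)^{s/2}\cosh\Big(\operatorname{artanh}(\xi)\sum_ih_i\Big)=\sum_{j\le s/2}e_j\,\xi^{2j}.$$
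Let $H_p(h)=\int\Lambda_\xi(h)\,d\nu_p=\int E_\xi(h)\,d\nu_p$.

The moment $\mathbb E(\mathrm{Bin}(M,y)/M)^j$ is a polynomial in $y$ of degree at most $j$. Expanding in factorial moments shows that its coefficients are nonnegative, and setting $y=1$ shows that they sum to $1$. In particular, $H_p(h)$ is a polynomial in $p$ of degree at most $s/2$.

We claim that there is a probability measure $\nu^*$ on $[-1,1]$, not depending on $h$ or $p$, such that
$$|H_p(h)|\le e^{\lambda s}\int\Lambda_\xi(h)\,d\nu^*\qquad\text{for all }h\text{ and all }|p|\le14.\tag{9}$$

*Case $r\ge1/28$.* Here $M\le29r$, so $\rho^2:=14\delta^2M\le\lambda/2\le1/2$. The $(2j)$th moment of $\nu_p$, continued to $|p|\le14$, has modulus at most $\rho^{2j}$.

The hyperbolic cosine factor has nonnegative Taylor coefficients in $\xi$. The coefficients of $(1-\xi^2)^{s/2}$ are bounded in absolute value by those of $(1-\xi^2)^{-s/2}$. Therefore
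$$|H_p(h)|\le\sum_j|e_j|\rho^{2j}\le(1-\rho^2)^{-s}E_\rho(h)\le e^{\lambda s}E_\rho(h).$$
This is (9) with $\nu^*$ uniform on $\{\pm\rho\}$.

*Case $r<1/28$.* Here $M=1$, and $H_p(h)=1+rp\,a$ with $a=E_\delta(h)-1$. Since $E_\delta(h)\ge(1-\delta^2)^{s/2}\ge1-\delta^2s$, we have $|a|\le a+2\delta^2s$. Put $y=14r<1/2$. As $a\ge-1$, we have $1+ya\ge1/2$. Hence
$$|H_p(h)|\le1+ya+2y\delta^2s\le(1+ya)(1+4y\delta^2s)\le e^{\lambda s}(1+ya).$$
This is (9) with $\nu^*$ placing mass $1-y$ at $0$ and mass $y/2$ at each of $\pm\delta$.

A terminal node of the decision tree specifies strings $h_1,\dots,h_K$ of total length $s\le N$. Its probability is $2^{-s}\prod_{w<K}H_p(h_w)$, which has degree at most $N/2$ in $p$. By (9), its modulus is at most $e^{\lambda N}$ times the probability of the same node when $\nu_p$ is replaced by $\nu^*$. Those probabilities sum to $1$ over all terminal nodes. ∎

The last lemma adapts the dual polynomial of Špalek (2008). An extra node keeps the first moment bounded.

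**Lemma 7 (Matching moments).** *There is a universal $C_0\ge1$ with the following property. For every $\Gamma\ge4$ and integer $k\ge2$, there is a finitely supported signed measure $\sigma$ that integrates every polynomial of degree at most $k$ to zero. It has mass $-1$ at $0$ and mass at least $1$ at $1$. Its remaining part $\sigma'$ is supported on $[\Gamma,\Gamma k^2]$ and satisfies $\int x\,d|\sigma'|\le C_0$.*

*Proof.* Take the nodes $\{1,2\Gamma\}\cup\{\Gamma j^2:1\le j\le k\}$. For $\deg f\le k$, Lagrange interpolation gives
$$f(0)=\sum_xa_xf(x),\qquad a_x=\prod_{x'\ne x}\frac{x'}{x'-x}.$$
Let $\sigma$ have mass $a_x$ at each node $x$, and mass $-1$ at $0$. Every factor of $a_1$ exceeds $1$, so $a_1\ge1$.

For $x=\Gamma j^2$,
$$x|a_x|=\frac x{x-1}\cdot\frac2{|j^2-2|}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac8{|j^2-2|},$$
which is summable in $j$. For $x=2\Gamma$, we have $x|a_x|\le2\prod_{i\ge1}i^2/|i^2-2|$, which is a finite constant. ∎
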